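# Area Laws for Age-of-Information under Priority Scheduling of Many Small Periodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic sources with limits on their age of information share a lossless link under preemptive static priority. The link guarantees a convex strict service curve $\mathcal S$. We ask how much traffic can be admitted if update intervals and priorities are chosen jointly. For a common age limit $d$, and in the limit of small packets, the answer is an area. The largest admissible sum of packet lengths is $\frac1d\int_0^d\mathcal S(x)\,dx$ if the phases of the sources are arbitrary. It is $\int_0^d\mathcal S(x)/x\,dx$ if the phases are independent and uniform and the limit is to hold with high probability over a bounded time window. Both areas give linear sufficient conditions for finitely many different age limits, also under statistical service curves. For arbitrary phases, the best lossless scheduler that keeps each source in order admits $\mathcal S(d)/2$. Static priority therefore loses nothing on a constant-rate link. On a latency-rate link with latency $t_0<d$ it loses, for small packets, exactly the fraction $t_0/d$.

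## I. Introduction

A monitor or controller that works with remote sensors needs recent readings. The age of information (AoI) is the time since the generation of the newest reading that has arrived [2]. If many sensors with age limits share a link, one has to decide how many of them can be admitted. Static priority makes this difficult. A source of low rank waits long, so it must update often to meet its limit, and these updates delay every source ranked below it.

Mean ages under priority have been derived for Poisson sources [3], and peak-age violation probabilities for periodic sources under other schedulers [4]. If a central schedule decides in each slot which source samples and transmits, admission becomes a pinwheel problem, with load bounds $\ln 2$ [5] and $5/6$ [6]. Free-running periodic sources are studied in real-time databases. The Half-Half rule [7] sets each update interval to half the age limit. The More-Less rule [8] subtracts the worst-case response time from the limit, and has been extended to jitter [9]. On a constant-rate processor, earliest deadline first works if the ratios of transmission time to age limit sum to at most $1/2$ [10]. A speed-up factor of $3-1/m$ on $m$ processors is known for deadline and fixed-priority scheduling [11]. Utilization bounds that use the network calculus, such as [12], take the periods as given.

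Our starting point is the min-plus model of Noroozi and Fidler [1], which was refined for parallel systems in [13]. It bounds the age by means of service curves and so covers links with outages. In [1], periodic sources with one common update interval are scheduled by priority, and the numerical results show that rank matters little at moderate load. This suggests a question that we have not found in the literature. *If each update interval may be matched to the rank of its source, how much status traffic can a priority scheduler keep fresh on a given service curve?*

For convex $\mathcal S$, small packets, and a common age limit $d$, we show that the answer is
$$
\Gamma(d)=\frac1d\int_0^d\mathcal S(x)\,dx
\qquad\text{or}\qquad
\Psi(d)=\int_0^d\frac{\mathcal S(x)}{x}\,dx ,
\tag{1}
$$
for worst-case or independent uniform phases, respectively. For small packets of lengths $l_i$ and finitely many different limits $d_i$, the conditions $\sum_i l_i/\Gamma(d_i)<1$ and $\sum_i l_i/\Psi(d_i)<1$ are sufficient. Trading the interval against the response time is the idea of More-Less [8]. We determine the capacity that this trade achieves on every convex service curve, and prove that no other choice of intervals and priorities does better. The optimum in general includes sources whose delay spans many update intervals, which More-Less excludes.

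Sec. II defines the model and a benchmark. Sec. III treats worst-case phases and Sec. IV random phases. Sec. V evaluates latency-rate and random service, and Sec. VI concludes.

## II. Priority AoI Model

Source $i\in\{1,\dots,n\}$ has packet length $l_i>0$ and age limit $d_i>0$. We write $L=\sum_i l_i$ and $l_{\max}=\max_i l_i$. A *design* consists of update intervals $w_i>0$ and a strict priority order. Given a design, we number the sources from the highest priority downwards and call $v_i=d_i-w_i$ the *delay budget*.

Source $i$ generates updates at the times $\phi_i+kw_i$, $k\in\mathbb Z$, with phase $\phi_i\in[0,w_i)$. The system starts empty at time $0$, and all earlier updates count as delivered. The data that sources $1,\dots,i$ generate in $[\tau,t)$ is denoted $A_i(\tau,t)$. For all phases,
$$
A_i(\tau,\tau+x)\le\alpha_i(x):=\sum_{h\le i}l_h\lceil x/w_h\rceil .
$$

The link has a continuous, non-decreasing cumulative capacity $C(t)$ and service process $S(\tau,t)=C(t)-C(\tau)$. It is lossless and work-conserving, uses preemptive-resume priority, and serves each source in order. An update is delivered with its last bit. The age $\Delta_i(t)$ is $t$ minus the generation time of the newest delivered update of source $i$.

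The service curve $\mathcal S:[0,\infty)\to[0,\infty)$ is convex, with $\mathcal S(0)=0$ and $\mathcal S(d_i)>0$ for all $i$. Hence $\mathcal S$ is superadditive and $\psi(x)=\mathcal S(x)/x$ is non-decreasing. The latency is $t_0=\max\{x:\mathcal S(x)=0\}$. The link *conforms at $t$* if
$$
S(\tau,t)\ge\mathcal S(t-\tau)\quad\text{for all }\tau\in[0,t].
$$
It is *conforming* if this holds at all $t$, so that $\mathcal S$ is a strict service curve [14]. By superadditivity, the link with $C=\mathcal S$ is conforming. We call it the *slowest link*.

A *traffic mix* consists of finitely many age limits $D_1,\dots,D_J$ and, for each $j$, the total packet length $L_j$ of the sources with limit $D_j$. When we speak of small packets, $\mathcal S$ and the mix are fixed and $l_{\max}$ is below a threshold. The lengths need not be equal.

### A. Busy Periods

Suppose that $v_i>0$ and $\Delta_i(t)>d_i$. The interval $[t-d_i,t-v_i)$ has length $w_i$, so it contains a generation time $g$ of source $i$. That update is undelivered at $t$, and in particular $g\ge0$.

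Let $Q(u)$ be the data of sources $1,\dots,i$ generated in $[0,u)$ and not served by $u$. It is left-continuous, zero at $0$, and positive on $(g,t]$. Let $\tau$ be its last zero in $[0,g]$. On $(\tau,t]$ these sources receive the entire capacity, so
$$
t-\tau>v_i\quad\text{and}\quad A_i(\tau,u)>S(\tau,u)\ \text{ for all }u\in(\tau,t].
$$
This gives two tests. Taking $u=t$ shows that $\Delta_i(t)\le d_i$ if the link conforms at $t$ and
$$
A_i(t-x,t)\le\mathcal S(x)\quad\text{for all }x\in[v_i,t].
\tag{2}
$$
Taking $u=\tau+x$ shows that, on a conforming link, $\Delta_i(t)\le d_i$ for all $t$ and all phases if
$$
\alpha_i(x)\le\mathcal S(x)\quad\text{for some }x\in(0,v_i].
\tag{3}
$$

### B. Relation with Processor Sharing

As a benchmark, allow any lossless scheduler that serves each source in order. Take a common limit $d$, zero phases, and the slowest link. The update generated at $0$ expires at $d$, so each source must deliver two packets by then. Thus
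$$
L\le\mathcal S(d)/2 .
\tag{4}
$$

Generalized processor sharing [15] attains (4). Give source $i$ the share $2l_i/\mathcal S(d)$ and the interval $w=\mathcal S(d)/(2\mathcal S'(d))\le d/2$, where $\mathcal S'$ is the right derivative. Convexity gives $\mathcal S(d+(k-2)w)\ge k\mathcal S(d)/2$ for $k\ge1$. The $k$th packet of a backlogged period of the source is generated $(k-1)w$ after the period starts. Its delay is therefore at most $d-w$, and the age is at most $d$. For linear $\mathcal S$ this is the Half-Half rule.

## III. Worst-Case Phases

### A. Interval Profile

Consider a continuum of sources with limit $d$, in which $f(w)\,dw$ is the total packet length of the sources with interval in $dw$. Smaller delay budgets get higher priority. Over a period of length $t$, the sources with budget at most $t$ have the worst-case demand
$$
G(t)=\int_{[d-t]_+}^{d}\lceil t/w\rceil f(w)\,dw ,
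$$
where $[x]_+=\max\{x,0\}$. We will construct $f\ge0$ on $(0,d)$ with
$$
G(t)=\mathcal S(t)\ \text{ for }t\le d,\qquad G(t)\le\mathcal S(t)\ \text{ for }t>d .
\tag{5}
$$
The equality makes each source use its whole budget. The inequality allows different age limits to share the link.

The total mass of such a profile follows from one identity. The mean of the ceiling function over $[y-1,y]$ is $y$, so
$$
\int_{d-w}^{d}\lceil t/w\rceil\,dt=d\qquad\text{for every }w\in(0,d).
$$
Thus a unit of packet length uses the same area under the service curve, whatever its interval. Integrating (5) over $[0,d]$ gives
$$
\int_0^d f(w)\,dw=\Gamma(d).
\tag{6}
$$

To construct $f$, choose the unit of time so that $d=1$. By convexity, $\mathcal S(t)=\int[t-s]_+\,\nu(ds)$ for a non-negative, locally finite measure $\nu$ on $[0,\infty)$. Condition (5) is preserved under such mixtures, so it suffices to treat $\mathcal S(t)=[t-s]_+$. The solutions below are bounded by one and jointly measurable in $(s,w)$. For $s\ge1$ take $f=0$. From now on $0\le s<1$, and null sets are ignored.

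Let $I_k=(\frac1{k+1},\frac1k)$. If $w\in I_k$ and $1\le j<k$, then $(1-w)/j\in I_j$. We can therefore define $f$ on $I_1,I_2,\dots$ in turn by
$$
kf(w)+\sum_{j=1}^{k-1}\frac1j f\Big(\frac{1-w}j\Big)=1_{\{w<1-s\}},\qquad w\in I_k .
\tag{7}
$$
On $I_1$ this gives $f(w)=1_{\{w<1-s\}}$. For $k\ge2$, the term $j=1$ equals $1_{\{w>s\}}$. With $\sigma=\min\{s,1-s\}$ we obtain
$$
kf(w)+\sum_{j=2}^{k-1}\frac1j f\Big(\frac{1-w}j\Big)=1_{\{w<\sigma\}} .
\tag{8}
$$
Induction on $k$ now shows
$$
f=0\ \text{ on }(\sigma,\tfrac12),\qquad 0\le f\le 1/k\ \text{ on }I_k .
\tag{9}
$$
Indeed, all arguments in the sum lie in $(w,\frac12)$. The sum therefore vanishes if $w>\sigma$, and otherwise lies between $0$ and $\sum_{j\ge2}j^{-2}<1$.

Since $\lceil t/w\rceil$ counts the integers $j\ge0$ with $jw<t$, we have for $1-t\in I_k$
$$
G(t)=\int_{1-t}^1f+\sum_{j=1}^{k-1}\int_{1-t}^{t/j}f .
$$
Each new term starts at zero as $t$ grows, so $G$ is locally Lipschitz on $[0,1)$, with $G(0)=0$. Its derivative is the left side of (7) at $w=1-t$, which is $1_{\{t>s\}}$. Hence $G=\mathcal S$ on $[0,1)$, and also at $t=1$ by monotone convergence.

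### B. Demand Beyond the Age Limit

We now prove the inequality in (5), still for $d=1$ and $\mathcal S(t)=[t-s]_+$. For $t\ge2$, subadditivity of the ceiling gives $G(t)\le G(1)+G(t-1)$. Since $\mathcal S$ is superadditive, it suffices to consider $t=1+y$ with $0<y\le1$.

Let $N(w)$ be the number of multiples of $w$ in $[1,1+y)$, and let $e_k=\int_{I_k}Nf$. Then $G(1+y)-G(1)=\sum_ke_k$, and we must show $\sum_ke_k\le y$.

For $w\in I_k$ put $z=(k+1)w-1\in(0,1/k)$. The multiples of $w$ that are at least one are $1+z+jw$ with $j\ge0$. Since $w>1/(k+1)$,
$$
\int_{I_k}N\le\frac1{k+1}\sum_{j\ge0}\Big|\Big(\frac j{k+1},\frac j{k+1}+\frac1k\Big)\cap(0,y)\Big| .
$$
Each interval in the sum consists of a piece of length $1/(k+1)$ and an overhang of length $1/(k(k+1))$. The pieces tile the half-line and contribute $y$. At most $(k+1)y$ overhangs begin before $y$, and none does if $y\le1/(k+1)$. With (9),
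$$
e_k\le\frac y{k^2},\qquad\text{and}\qquad e_k\le\frac y{k(k+1)}\ \text{ if }y\le\frac1{k+1}.
\tag{10}
$$

*Case 1: $s\ge1/2$.* Here $e_1=0$ and $\sum_{k\ge2}e_k\le y\sum_{k\ge2}k^{-2}<y$.

*Case 2: $s<1/2$ and $y\ge1/2$.* From $N(w)\le\lceil1/w\rceil$ we get $\sum_{k\ge2}e_k\le G(1)-2(\frac12-s)=s$. On $I_1$, only the multiples $2w$ and $3w$ can count, so $e_1\le(\frac12-s)+(\frac{1+y}3-\frac12)$. The total is at most $(1+y)/3\le y$.

*Case 3: $s\le1/3$ and $y<1/2$.* Here $e_1\le y/2$, $e_2=0$, and $\sum_{k\ge3}e_k\le y\sum_{k\ge3}k^{-2}<y/2$.

*Case 4: $1/3<s<1/2$ and $y<1/2$.* Now $f=\frac12 1_{\{w<s\}}$ on $I_2$. For $k\ge3$, (8) becomes
$$
kf(w)+\sum_{j=3}^{k-1}\frac1jf\Big(\frac{1-w}j\Big)=\frac34+\frac14 1_{\{w<1-2s\}} .
$$
This recursion is linear. For the right side $3/4$, its solution is $1/(2(k-1))$ on $I_k$, as a telescoping sum confirms. For the right side $\frac141_{\{w<1-2s\}}$, the induction used for (9) gives a solution between $0$ and $1/(4k)$. With $\int_{I_k}N\le y/k$, it follows that
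$$
\sum_{k\ge4}e_k\le y\sum_{k\ge4}\Big(\frac1{2k(k-1)}+\frac1{4k^2}\Big)\le y\Big(\frac16+\frac1{12}\Big)=\frac y4 .
$$
If $y\le1/4$, then (10) gives $e_1+e_2+e_3\le y(\frac12+\frac16+\frac1{12})=3y/4$.

If $1/4<y<1/2$, then $N\le1$ on $I_1$ and $N\le2$ on $I_2$, so $e_1+e_2\le(\frac12-s)+(s-\frac13)=\frac16$. On $I_3$, only $4w$ and $5w$ can count. Hence
$$
e_1+e_2+e_3\le\frac16+\frac13\Big(\frac y4+\frac{y-1/4}5\Big)\le\frac{3y}4 .
$$

This completes the proof of (5) and (6).

### C. Admission Rule

We turn the profiles into a design for finitely many sources. Let a traffic mix satisfy $\sum_jL_j/\Gamma(D_j)<1$. Choose $a_j$ with $a_j\Gamma(D_j)>L_j$ and $a=\sum_ja_j<1$.

Let $f_j$ be the profile for the limit $D_j$. It vanishes above $D_j-t_0$, because its demand at $t_0$ is zero. By (6), there is $\zeta>0$ such that, for every $j$, the measure $\mu_j(dw)=a_jf_j(w)\,dw$ restricted to $[\zeta,D_j-t_0-\zeta]$ has mass greater than $L_j$.

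List the sources of class $j$ in any order. Give the $q$th of them an interval $w$ in this range for which $\mu_j([w,\infty))$ is the sum of the first $q$ packet lengths. For every real interval $B$, the sources of the class with $w\in B$ then have total length at most $\mu_j(B)+l_{\max}$. Finally, rank the sources of all classes by increasing delay budget, breaking ties arbitrarily.

Fix a source $i$ and $x\ge v_i$, so that $x\ge t_0+\zeta$. Every source $h\le i$ has $w_h\ge d_h-x$. The contribution of class $j$ to $\alpha_i(x)$ is thus at most the sum, over $k\ge0$, of the total length of its sources in the interval $\{w:w\ge D_j-x,\ kw<x\}$. At most $\lceil x/\zeta\rceil\le2x/\zeta$ of these intervals contain a source. By (5),
$$
\alpha_i(x)\le a\,\mathcal S(x)+2Jl_{\max}\,x/\zeta .
$$
Also $\mathcal S(x)\ge\psi(t_0+\zeta)\,x$ with $\psi(t_0+\zeta)>0$. Hence (2) holds for all phases as soon as $l_{\max}\le(1-a)\zeta\,\psi(t_0+\zeta)/(2J)$. We have shown the following.

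**Theorem 1.** *Fix a convex service curve and a traffic mix with*
$$
\sum_j\frac{L_j}{\Gamma(D_j)}<1 .
$$
*If $l_{\max}$ is small enough, there is a design with $\Delta_i(t)\le d_i$ for all sources, all phases, and every $t$ at which the link conforms.*

### D. Tightness

Consider any design that meets a common limit $d$ on the slowest link with zero phases. Let $R_i$ be the delivery time of the update that source $i$ generates at $0$. Before $R_i$, the age is $t+w_i$. Therefore $x_i:=d-R_i\ge w_i$.

By priority, $R_1<\dots<R_n$, and all data of higher priority generated in $[0,R_i)$ is served by $R_i$. Consequently
$$
l_i+\sum_{h<i}l_h\lceil R_i/x_h\rceil\le\mathcal S(R_i).
\tag{11}
$$

We compare the design with the profile $f$ through
$$
H(x)=\sum_{h:\,x_h\ge x}l_h-\int_x^df .
$$
Fix $\zeta\in(0,d)$, and put $q=(d-\zeta)/\zeta$ and $H^*=\sup_{[\zeta,d]}H$. The function $H$ is left-continuous, non-decreasing between the points $x_h$, and non-positive above $x_1$. If $H^*>0$, it is therefore attained at some $x_i\ge\zeta$.

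In that case set $t=R_i$ and $k=\lceil t/x_i\rceil$. For $w\ge x_i$,
$$
\lceil t/w\rceil=k-\sum_{j=1}^{k-1}1_{\{w\ge t/j\}},
$$
and the points $t/j$ in this sum lie in $(x_i,d)$. Hence
$$
\sum_{h\le i}l_h\lceil t/x_h\rceil-G(t)=kH(x_i)-\sum_{j=1}^{k-1}H(t/j)\ge H^* .
$$
By (5) and (11), the left side is at most $(k-1)l_i\le q\,l_{\max}$. Thus $H^*\le q\,l_{\max}$ in every case. By (6), the sources with $x_h\ge\zeta$ have total length at most $\Gamma(d)+q\,l_{\max}$.

A source $h<n$ with $x_h<\zeta$ has $R_n/x_h\ge q$. By (11) with $i=n$, these sources have total length at most $\mathcal S(d)/q$. Source $n$ adds at most $l_{\max}$. We choose $\zeta$ so that $q=\sqrt{\mathcal S(d)/l_{\max}}$ and obtain the converse.

**Theorem 2.** *Let $\mathcal S$ be convex and the packet lengths arbitrary. If a design meets a common age limit $d$ for all phases on all conforming links, then*
$$
L\le\Gamma(d)+2\sqrt{l_{\max}\,\mathcal S(d)}+l_{\max}.
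$$

So $\Gamma(d)$ is the exact capacity for small packets, and none of the weights $1/\Gamma(D_j)$ in Theorem 1 can be lowered.

### E. Packets of Arbitrary Length

For $\mathcal S(t)=r[t-t_0]_+$, we add a closed-form design that needs no small-packet assumption. For $t_0=0$ its threshold $1/2$ has precedents in [10], [11]. Rank the sources so that $d_1\le\dots\le d_n$, and set
$$
\rho_i=\frac{t_0}{d_1}+\sum_{h\le i}\frac{l_h}{r\,d_h},\qquad w_i=(1-\rho_i)\,d_i .
\tag{12}
$$
We assume $\rho_n\le1/2$ and verify (3). A fictitious top source of length $rt_0$ and limit $d_1$ adds at least $rt_0$ to every $\alpha_i(x)$, which reduces the claim to $t_0=0$. We normalize $r=1$. Every initial segment of the sources satisfies the same assumption, so it suffices to find $x\in(0,v]$ with $\alpha_n(x)\le x$, where $v=\rho_nd_n$.

If $w_h\ge w_{h+1}$, merge these two sources into one with limit $d_{h+1}$ and length $l_hd_{h+1}/d_h+l_{h+1}$. By (12), its interval is $w_{h+1}$. The other intervals and $v$ are unchanged, and the total demand does not decrease. We may therefore assume $w_1<\dots<w_n$.

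Let $1,\dots,p$ be the sources with $w_h<v$, and put $\rho_0=0$. Since $w_n\ge v$, we have $p<n$ and $\rho_p<1/2$. The remaining sources have total length
$$
M\le(\rho_n-\rho_p)d_n\le(1-2\rho_p)v .
\tag{13}
$$

The last step is the argument behind the hyperbolic bound [16], [17]. Suppose that $\alpha_n(x)>x$ on $(0,v]$. For $h\le p$, let $t_h$ be the largest multiple of $w_h$ strictly below $v$, and let $b_h=l_ht_h/w_h\ge l_h$. Source $h$ contributes at most $b_h$ to $\alpha_n(x)$ for $x\le t_h$, and at most $2b_h$ for $x\le v$.

Start from $X_0=M+\sum_{h\le p}b_h$ and add the $b_h$ once more, in order of increasing $t_h$, to obtain $X_1,\dots,X_p$. If $h$ comes $k$th, then $t_h<\alpha_n(t_h)\le X_{k-1}$. Therefore
$$
X_k\le\Big(1+\frac{l_h}{w_h}\Big)X_{k-1}=\frac{1-\rho_{h-1}}{1-\rho_h}\,X_{k-1}.
$$
The product telescopes to $X_0\ge(1-\rho_p)X_p$. Since $X_p\ge\alpha_n(v)>v$, we get $M=2X_0-X_p>(1-2\rho_p)v$, contradicting (13).

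**Theorem 3.** *Let $\mathcal S(t)=r[t-t_0]_+$. For arbitrary packet lengths and age limits with $\rho_n\le1/2$, the design (12) meets all limits for all phases on all conforming links.*

For $t_0=0$ the condition is exactly $\sum_il_i/\Gamma(d_i)\le1$. For a common limit $d\ge2t_0$ it reads $L\le\Gamma(d)-rt_0^2/(2d)$.

## IV. Random Phases

As in [1], let the phases now be independent and uniform. Write
$$
U_i=\sum_{h\le i}\frac{l_h}{w_h},\qquad Z_i(\tau,t)=A_i(\tau,t)-U_i\,(t-\tau).
$$
The contribution of source $h$ to $Z_i$ has mean zero and takes at most two values, which differ by $l_h$. Thus $|Z_i|\le L$. For every design and fixed $\tau\le t$, Kolmogorov's maximal inequality gives
$$
\mathsf P\Big[\max_i|Z_i(\tau,t)|\ge\gamma\Big]\le\frac{L\,l_{\max}}{4\gamma^2}.
\tag{14}
$$

### A. Admission Rule

Let $\sum_jL_j/\Psi(D_j)<1$, and choose $a_j$ with $a_j\Psi(D_j)>L_j$ and $a=\sum_ja_j<1$. For an integer $K$, put $\psi_{j,k}=\psi(kD_j/K)$ for $k\ge1$, and $\psi_{j,0}=0$.

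For class $j$ and $k=1,\dots,K-1$, create a bin with interval $(1-k/K)D_j$ and rate allowance $a_j(\psi_{j,k}-\psi_{j,k-1})$. The total packet length that a bin can hold is the product of these two numbers. Summation by parts shows that the bins of class $j$ together hold
$$
a_j\frac{D_j}K\sum_{k=1}^{K-1}\psi_{j,k},
$$
which tends to $a_j\Psi(D_j)$. Fix $K$ so that this exceeds $L_j$ for all $j$. Filling the bins one after another wastes at most $l_{\max}$ in each, so all sources fit if packets are small. Rank them by increasing delay budget.

The allowances telescope to $U_i\le a\,\psi(v_i)$. The budgets come from a fixed finite set, and every occupied bin has $\psi(v_i)>0$. Hence there are constants $v_*,\kappa>0$, independent of the packet lengths, with
$$
v_i\ge v_*,\qquad \mathcal S(x)-U_ix\ge\kappa x\quad\text{for }x\ge v_i .
$$
Test (2) now holds if $Z_i(t-x,t)\le\kappa x$ for $x\ge v_*$. For $x\ge L/\kappa$ this is automatic.

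For smaller $x$, and $t$ in a window of length $T$, both $t-x$ and $t$ lie in a fixed interval of length $T+L/\kappa$. Round them outwards to a grid of spacing $\delta$. Then $Z_i(t-x,t)$ exceeds its value at the rounded pair by at most $2\delta U_n\le2\delta\,\psi(\max_jD_j)$. Choose $\delta$ so that this is at most $\kappa v_*/2$. Apply (14) with $\gamma=\kappa v_*/2$ to all pairs of grid points. Their number is bounded independently of the packet lengths and of the position of the window, so the failure probability is $O(l_{\max})$.

**Theorem 4.** *Fix a convex service curve, $T\ge0$, $\varepsilon'>0$, and a traffic mix with*
$$
\sum_j\frac{L_j}{\Psi(D_j)}<1 .
$$
*If $l_{\max}$ is small enough, there is a design with the following property for each time window of length $T$. With probability at least $1-\varepsilon'$ over independent uniform phases, $\Delta_i(t)\le d_i$ for all sources and all $t$ in the window at which the link conforms.*

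### B. Tightness

Fix a common limit $d$ and $L>\Psi(d)$, and take any design on the slowest link. A source with $w_i>d$ violates its limit during $[0,3d]$ for every phase, so assume $w_i\le d$.

For $\zeta\in(0,d)$, define the non-increasing function
$$
m(x)=\psi(d-x+2\zeta)+\zeta,\qquad x\in[0,d].
$$
Call source $i$ *late* if $U_{i-1}>m(w_i)$, and *early* otherwise.

The early sources with $w_i\ge x$ have total rate at most $m(x)+l_{\max}/x$, as one sees by looking at the last of them. In the same way, the early sources with $w_i<\zeta$ have total length at most $\zeta m(0)+l_{\max}$. Length is rate times interval, so integrating the first estimate bounds the total length of all early sources by
$$
\int_0^dm(x)\,dx+\zeta m(0)+(1+d/\zeta)\,l_{\max}.
\tag{15}
$$
The sum of the first two terms tends to $\Psi(d)$ as $\zeta\to0$. Fix $\zeta$ so that it is below $L$. The number of late sources then tends to infinity as $l_{\max}\to0$. Each of them generates an update in $[\zeta,2\zeta)$ independently, with probability at least $\zeta/d$. With probability tending to one, at least one does.

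Choose $\delta\in(0,\zeta)$ and $\gamma>0$ with $\delta m(0)+\gamma<\zeta^2$. By (14), with probability tending to one, $|Z_i(0,u)|<\gamma$ for all $i$ and all multiples $u$ of $\delta$ in $[0,3d]$. On this event, for late $i$ and $\zeta\le u\le T_i:=d-w_i+2\zeta$,
$$
A_{i-1}(0,u)\ge m(w_i)(u-\delta)-\gamma\ge\mathcal S(u)+\zeta^2-\delta m(0)-\gamma>\mathcal S(u).
$$
So source $i$ receives no service during $[\zeta,T_i]$. If it generates an update at $g\in[\zeta,2\zeta)$, then $\Delta_i(T_i)\ge T_i-(g-w_i)>d$.

**Theorem 5.** *Fix a convex service curve, a common age limit $d$, and $L>\Psi(d)$. On the slowest link with independent uniform phases, the probability that all sources meet the limit throughout $[0,3d]$ tends to zero as $l_{\max}\to0$, uniformly over all designs.*

If all sources must use the same interval $w$, as in [1], then (15) can be replaced by $w\,m(w)+l_{\max}$. Since $\psi$ is uniformly continuous on $(0,3d]$, Theorem 5 then holds with $\Psi(d)$ replaced by
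$$
\sup_{0<w<d}w\,\psi(d-w).
\tag{16}
$$
A common interval can thus use at most the largest rectangle under $\psi$. Intervals matched to rank use the whole area.

## V. Latency-Rate and Random Service

For $\mathcal S(t)=r[t-t_0]_+$ and $d>t_0>0$, (1) becomes
$$
\Gamma(d)=\frac{r(d-t_0)^2}{2d}=\Big(1-\frac{t_0}d\Big)\frac{\mathcal S(d)}2,
\qquad
\Psi(d)=r\Big(d-t_0-t_0\ln\frac d{t_0}\Big),
$$
and (16) equals $r(\sqrt d-\sqrt{t_0})^2$. The table lists these values in units of $rt_0$.

| $d/t_0$ | 1.25 | 2 | 4 | 10 |
|---|---|---|---|---|
| Processor sharing, worst-case phases, (4) | 0.125 | 0.500 | 1.500 | 4.500 |
| Priority, worst-case phases, $\Gamma$ | 0.025 | 0.250 | 1.125 | 4.050 |
| Priority, random phases, $\Psi$ | 0.027 | 0.307 | 1.614 | 6.697 |
| Priority, random phases, common interval, bound (16) | 0.014 | 0.172 | 1.000 | 4.675 |

For $d\gg t_0$, priority is almost as good as processor sharing, and random phases nearly double the capacity. As $d\downarrow t_0$, the ratio $\Psi/\Gamma$ tends to one, so the multiplexing gain disappears. In this limit, matching the intervals to the ranks gains a factor of two over the bound (16).

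We can also solve $\Gamma(d)=L$ for $d$. With $\ell=L/r$, the smallest common age limit for small packets and worst-case phases is
$$
t_0+\ell+\sqrt{\ell^2+2\ell t_0}
$$
under static priority, against $t_0+2\ell$ under processor sharing. At light load, the excess over the latency is therefore of order $\sqrt{\ell t_0}$ under priority and of order $\ell$ under processor sharing.

Finally, a statistical service curve in the sense of [1] states that the link conforms at any given $t$ with probability at least $1-\varepsilon$. For the Markov on-off channel, [1] derives such curves of the form $[rt-b]_+$, so the formulas above apply with $t_0=b/r$. The design of Theorem 1 then satisfies
$$
\mathsf P[\exists i:\Delta_i(t)>d_i]\le\varepsilon
$$
for all phases. The design of Theorem 4 satisfies the same bound with $\varepsilon+\varepsilon'$. Both hold for all sources jointly, with no factor for their number. Theorems 2 and 5 show that the service curve alone cannot justify a larger load, although a particular channel may support one.

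## VI. Conclusions

We determined how much periodic status traffic a lossless static-priority link with a convex strict service curve can keep within a common age limit when packets are small. The capacity is the mean of the service curve for worst-case phases, and the area under its average rate for random phases. For worst-case phases, priority matches the best lossless in-order scheduler exactly when the service curve is linear up to the age limit. For different limits, our linear rules are sufficient, and we have not determined the full admissible region. We proved the worst-case rule for arbitrary packet lengths only on constant-rate links. Whether it holds for arbitrary lengths on every convex curve remains open.
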